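# A Square-Root Law for Purifying Noisy Quantum Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Purification replaces the Choi matrix of a noisy device by its dominant eigenvector. Levy, Luo and Clark observed that this step, applied to classical shadows of a trapped-ion GHZ circuit, gives almost noise-free predictions. We determine how well it works for arbitrary circuits. Suppose that an $n$-qubit circuit, of any depth and with any gates, suffers $\xi$ expected faults from unknown local Pauli noise spread evenly over the qubits. Then the purified process is within $O(\xi^2/n)$ of the ideal one, although the fidelity of the device is only about $e^{-\xi}$. This holds in Choi trace distance for $\xi\lesssim\sqrt n$ and in diamond distance for $\xi\lesssim\sqrt{n/\log n}$. The diamond bound is optimal among all methods that see only the noisy channel. Methods that see only the noisy output state have worst-case error $\Omega(\min\{\xi,1\})$. We also give a single-copy error mitigation protocol with bias $O(\xi^2/n)$ for every circuit. It has the sampling exponent of probabilistic error cancellation, but it neither learns nor amplifies the noise.

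## I. Introduction

Near-term quantum computers implement noisy versions of the circuits they are given. Error mitigation tries to recover what the ideal circuit would have done. Probabilistic error cancellation needs an accurate model of the noise, and extrapolation methods need controlled amplification of it [1–3].

Purification needs neither. Virtual distillation evaluates observables in the dominant eigenvector of the noisy output state [4,5], and virtual channel purification selects the dominant Kraus operator of the noisy channel [6]. Their accuracy is limited because the dominant component need not be the ideal one. For states, this *coherent mismatch* was analyzed by Koczor [7] and remains a recognized noise floor [8]. For channels, Carignan-Dugas, Alexander and Emerson [9] studied leading Kraus operators at fidelities above one half, with errors controlled by the accumulated infidelity. At lower fidelities, Dalzell, Hunter-Jones and Brandão [10] proved that *random* circuits turn local noise into nearly white noise in the output distribution. We know of no earlier bound on the mismatch that covers every circuit and vanishes with system size at a fixed or growing number of faults.

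Our starting point is an experiment of Levy, Luo and Clark [11]. They extended classical shadows [12] to process tomography, in a method called ShadowQPT, and purified the reconstructed Choi matrix to suppress statistical error. The distance to the ideal process fell by a factor of up to 34. The purified predictions were even closer to the noiseless values than direct measurements on the same device. Their test circuit is a Clifford circuit, for which Pauli noise leaves the ideal Choi vector an exact eigenvector. No such reason applies to general circuits.

In this work we show that the effect is nevertheless universal, and we find its limit. A noisy process determines its ideal circuit up to about $\sqrt n$ faults, whereas a noisy state does so only up to a constant number.

Section II states the accuracy theorem and the matching lower bounds. Section III gives the single-copy mitigation protocol. Section IV derives guarantees for purified shadows and virtual channel purification. Section V lists what remains open, and the appendices contain the proofs.

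## II. Theoretical Analysis of Process Purification

Let $n\ge2$, $d=2^n$ and $\ell=\lceil\log_2(2n)\rceil$. Write $\tau(X)=\operatorname{tr}(X)/d$, $\|X\|_\tau=\tau(X^\dagger X)^{1/2}$, and $\|X\|$ for the operator norm. The trace distance is $T(\rho,\rho')=\frac12\|\rho-\rho'\|_1$. For a unitary $U$, the channel $\mathcal U$ is conjugation by $U$.

A *noisy circuit* is a channel

$$
\mathcal E=\mathcal U_D\,\mathcal N_D\,\mathcal U_{D-1}\cdots\mathcal U_1\,\mathcal N_1\,\mathcal U_0,
\qquad
\mathcal N_t=\exp\sum_{P\ne I}\gamma_{t,P}\,(\mathcal P-\mathrm{id}).
\tag{1}
$$

The $U_t$ are arbitrary $n$-qubit unitaries, $P$ runs over Pauli strings, and $\gamma_{t,P}\ge0$. This is the usual Pauli–Lindblad model of twirled noise [2]. The ideal unitary is $U=U_D\cdots U_0$.

Call a set of Pauli strings *independent* if no nonempty subset has product proportional to $I$. In each layer, partition the strings with nonzero rate into independent sets $S$, in any way. Define

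$$
\xi=\sum_{t,P}\gamma_{t,P},
\qquad
\sigma=\sum_t\sum_{S}\Big(\sum_{P\in S}\gamma_{t,P}^2\Big)^{1/2}.
\tag{2}
$$

Thus $\xi$ is the expected number of faults, while $\sigma$ adds simultaneous faults in quadrature.

Call the noise *uniform* if every fault acts on one qubit and, in layer $t$, the three rates on each qubit have the same sum $p_t$. The partition $\{X_i\},\{Y_i\},\{Z_i\}$ and Cauchy–Schwarz give $\sigma\le\sqrt{3n}\sum_tp_t$, that is,

$$
\sigma^2\le 3\xi^2/n. \tag{3}
$$

Rates that vary by bounded factors, and crosstalk of bounded weight and degree, change only the constant.

Let $|X\rangle\!\rangle=(I\otimes X)|\Phi\rangle$, where $|\Phi\rangle$ is the normalized maximally entangled state. Diagonalize the normalized Choi matrix as

$$
\rho_{\mathcal E}=\sum_j\lambda_j|K_j\rangle\!\rangle\langle\!\langle K_j|,\qquad\lambda_1\ge\lambda_2\ge\cdots.
$$

The *purified processes* are the completely positive maps

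$$
\mathcal E^{(M)}(\rho)=\frac{\sum_j\lambda_j^M K_j\rho K_j^\dagger}{\sum_j\lambda_j^M},
\qquad
\mathcal E^{(\infty)}(\rho)=K_1\rho K_1^\dagger .
$$

**Theorem II.1.** *The following statements hold for every noisy circuit.*

*(i) If $\sigma\le1/4$, then $1\le e^{\xi}\lambda_1\le1+2\sigma^2$, $\ e^{\xi}\big(\sum_{j\ge2}\lambda_j^2\big)^{1/2}\le\frac43\sigma$, and*

$$
T\big(|K_1\rangle\!\rangle\langle\!\langle K_1|,\ \rho_{\mathcal U}\big)\le2\sigma^2 .
$$

*(ii) If $\sigma^2\le1/(8\ell)$, then $\|K_1-U\|\le7\sigma^2$ for a suitable phase of $K_1$. Moreover, for all $2\le M\le\infty$,*

$$
\|\mathcal E^{(M)}-\mathcal U\|_\diamond\le33\sigma^2 .
$$

Part (ii) covers every input, including inputs entangled with a reference. It applies even when a run is fault-free with probability only $e^{-\Theta(\sqrt{n/\log n})}$.

The mechanism is that distinct faults in one layer remain orthogonal *as operators*, whatever gates they pass through. Hölder's inequality carries this gain across layers without any knowledge of the gates. On a particular state the orthogonality can fail completely: every $Z_i$ acts in the same way on a GHZ state. Part (ii) therefore needs a second fact. Faults at $k$ specified times can move a given input only within a subspace of dimension $(2n)^k$, so passing from an average input to the worst one costs only a logarithm.

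Let $\mathcal C(n,\xi)$ be the class of $n$-qubit circuits with uniform noise and at most $\xi$ expected faults.

**Theorem II.2.** *There is a universal constant $c>0$ such that the following hold for all $n\ge2$ and $\xi>0$.*

*(i) Two circuits in $\mathcal C(n,\xi)$ have exactly the same noisy channel, while their ideal channels are at diamond distance at least $c\min\{\xi^2/n,1\}$. They use two-qubit gates and identical depolarizing noise. If $\xi\ge6\sqrt n$ and $n$ is large, the ideal channels can be made perfectly distinguishable.*

*(ii) Two circuits in $\mathcal C(n,\xi)$ have exactly the same noisy output on $|0^n\rangle$, while their ideal outputs are at trace distance at least $c\min\{\xi,1\}$.*

*(iii) Some circuit in $\mathcal C(n,\xi)$ has $T(|K_1\rangle\!\rangle\langle\!\langle K_1|,\rho_{\mathcal U})\ge c\min\{\xi^2/n,1\}$.*

Theorem II.1(ii), Eq. (3) and Theorem II.2(i) together determine how much a noisy channel reveals about its ideal circuit.

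**Corollary II.3.** *For $\xi^2\le n/(24\ell)$,*

$$
\inf_{\mathsf A}\ \sup_{\mathcal C(n,\xi)}\|\mathsf A(\mathcal E)-\mathcal U\|_\diamond=\Theta(\xi^2/n),
$$

*where $\mathsf A$ ranges over all functions of the exactly known noisy channel. Purification attains this rate, already at $M=2$.*

For states the situation is different. The noisy output is itself within trace distance $\xi$ of the ideal output. By Theorem II.2(ii), no processing of that state improves on this by more than a constant factor in the worst case, however many copies are available.

## III. Error Mitigation via Process Purification

The estimates behind Theorem II.1 can be used without tomography and without a second copy of the device. Let $V$ be a circuit on $n-1$ data qubits. We want

$$
o=\langle0|V^\dagger Z_1V|0\rangle .
$$

Other Pauli observables reduce to $Z_1$ by appending Clifford gates. Add one spare qubit, labelled $n$, and let $\mathcal E$ be a noisy implementation of

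$$
W=V^\dagger\,e^{i\pi Z_1Z_n/4}\,V .
$$

The middle gate is a single layer, and it is the only gate that touches the spare qubit. The noise in the two halves need not be related.

Each shot is a two-sided experiment in the sense of Ref. [11], with one Clifford circuit before the channel and one after.

1. Draw $x\in\{0,1\}^n$ and $a,b\in\{\pm1,\pm i\}$ uniformly and independently.
2. If $x\ne0$, prepare the GHZ-type state $|\phi_{x,a}\rangle=(|0^n\rangle+a|x\rangle)/\sqrt2$. Apply $\mathcal E$, undo the preparation of $|\phi_{x,b}\rangle$, and measure. Record $4a\bar b$ if the outcome is $0^n$, and $0$ otherwise.
3. If $x=0$, apply $\mathcal E$ to $|0^n\rangle$ and measure. Record $1$ if the outcome is $0^n$, and $0$ otherwise.

Let $\hat z$ be the mean of the records. The estimate is $\hat o=\operatorname{Im}\hat z/\operatorname{Re}\hat z$, clipped to $[-1,1]$.

**Theorem III.1.** *Let $\xi$ and $\sigma$ be the parameters of $\mathcal E$. Suppose that $\sigma^2\le1/(8\ell)$ and that no single fault acts on both the spare qubit and the data. For $\epsilon,\delta\in(0,1)$, a number*

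$$
N=O\big(e^{2\xi}\epsilon^{-2}\log(2/\delta)\big)
$$

*of shots gives $|\hat o-o|\le17\sigma^2+\epsilon$ with probability at least $1-\delta$.*

If each half of the circuit has about $\xi_0$ expected faults, the overhead is about $e^{4\xi_0}$. This equals the overhead of probabilistic error cancellation on $V$ with exactly known rates [2]. For uniform noise and $\xi=O(\log n)$, polynomially many shots give bias $O(\log^2n/n)$ on every circuit.

Running a circuit forwards and backwards and checking that it returns is the idea of echo verification and dual-state purification [13,14]. The additional ingredient here is the uniformly random branch $|x\rangle$. It weights each fault pattern by an operator trace, which is what makes a worst-case guarantee possible.

Preparation and readout noise of the form in Eq. (1) can be counted as part of $\mathcal E$, provided that it does not depend on $(x,a,b)$. Any other errors in the two Clifford circuits are not mitigated. If they occur with probability $\eta$, they shift the mean record by at most $4\eta$ and add $O(\eta e^{\xi})$ to the error. With all-to-all connectivity these circuits have depth $O(\log n)$, whatever the depth of $V$.

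## IV. Purification Algorithms for Black-Box Processes

### A. Purified classical shadows

In each scheme of Ref. [11], with one repetition per random circuit, a snapshot is an unbiased estimate of $\rho_{\mathcal E}$ of the form

$$
\bigotimes_j\big((b_j+1)|v_j\rangle\langle v_j|-I\big),
$$

where the blocks have dimensions $b_j$. Put $\nu=\prod_j(2b_j-1)$. Then $\nu=9^n$ for Pauli measurements, $\nu=7^n$ for pair-factorized Cliffords, and $\nu\le4^{n+1}$ for global Cliffords, with or without ancillas.

**Corollary IV.1.** *Let $\sigma\le1/4$ and $\epsilon,\delta\in(0,1)$. Average $O\big(\nu e^{2\xi}\epsilon^{-2}(n+\log(1/\delta))\big)$ snapshots and take the dominant eigenvector. With probability at least $1-\delta$, it is within trace distance $2\sigma^2+\epsilon$ of the ideal Choi state $\rho_{\mathcal U}$.*

Thus $4^{n+o(n)}$ experiments learn the *ideal* unitary from a device with $o(\sqrt n)$ uniform faults per run.

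### B. Virtual channel purification

The two-copy circuit of Ref. [6] applies $\mathcal E\otimes\mathcal E$ to $\rho\otimes I/d$ between two controlled swaps, with the control prepared in $|+\rangle$. It estimates $\langle X\otimes O\rangle/\langle X\otimes I\rangle$, where $X$ acts on the control and $O$ on the first register.

**Corollary IV.2.** *Let $\sigma^2\le1/(8\ell)$, and suppose that the operations other than $\mathcal E$ are ideal. For every $\rho$ and every observable with $\|O\|\le1$, the clipped ratio from $O(e^{4\xi}\epsilon^{-2}\log(2/\delta))$ runs is within $O(\sigma^2)+\epsilon$ of $\operatorname{tr}(OU\rho U^\dagger)$, with probability at least $1-\delta$.*

### C. Non-Pauli noise

A weaker statement holds without twirling, and includes coherent errors and amplitude damping.

**Proposition IV.3.** *Replace $\mathcal N_t$ in Eq. (1) by $\exp\sum_i\mathcal L_{t,i}$. Here $\mathcal L_{t,i}$ is any Lindbladian on qubit $i$ whose Pauli transfer matrix has norm at most $p_t$. Then*

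$$
T\big(|K_1\rangle\!\rangle\langle\!\langle K_1|,\rho_{\mathcal U}\big)=O\Big(\sqrt n\sum_tp_t\Big).
$$

## V. Conclusion

For local Pauli noise, the worst-case noise floor of process purification is $\Theta(\xi^2/n)$, and no black-box method has a lower one in diamond distance. The floor of state purification is $\Theta(\xi)$ for $\xi\le1$, independently of $n$. At a fixed number of faults, wider processes are therefore purified more accurately, whatever they compute. The sampling cost still grows exponentially with $\xi$, as general limits on mitigation lead one to expect [15].

Three questions remain. In diamond distance we locate the breakdown between orders $\sqrt{n/\log n}$ and $\sqrt n$, and we do not know whether the logarithm is needed. In Choi trace distance purification breaks down at order exactly $\sqrt n$, but another estimator might go further. Finally, our worst-case-input bounds assume Markovian Pauli noise, and it would be useful to extend them to noise that is correlated in time.

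## Appendix A: Proofs for Process Purification

### 1. Expansion in the number of faults

Pauli channels commute, so each $\mathcal N_t$ factors into one channel per independent set. After inserting identity gates, we may assume that layer $t$ carries a single independent set $\{P_{t,i}\}_i$. Such a set has at most $2n$ elements. Put $s_t=(\sum_i\gamma_{t,i}^2)^{1/2}$, so that $\sigma=\sum_ts_t$.

Move each fault to the start of the circuit by setting

$$
E_{t,i}=(U_{t-1}\cdots U_0)^\dagger P_{t,i}\,(U_{t-1}\cdots U_0).
$$

By independence, $|\tau(E_{t,i_1}\cdots E_{t,i_{2m}})|$ equals $1$ if every index occurs an even number of times, and $0$ otherwise. With independent random signs $\varepsilon_i$, this gives

$$
\sum_{i_1,\dots,i_{2m}}\gamma_{t,i_1}\cdots\gamma_{t,i_{2m}}\,|\tau(E_{t,i_1}\cdots E_{t,i_{2m}})|
=\mathbb E\Big(\sum_i\varepsilon_i\gamma_{t,i}\Big)^{2m}
\le(2m-1)!!\,s_t^{2m}\le m^ms_t^{2m}.
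\tag{A1}
$$

Our two uses of (A1) are elementary cases of the noncommutative Khintchine inequality [16].

For a list $\mathbf t=(t_1\le\dots\le t_k)$, let $c_{\mathbf t}$ be the inverse of the product of the factorials of its multiplicities. Write

$$
s_{\mathbf t}=\prod_js_{t_j},\qquad
\gamma_{\mathbf i}=\prod_j\gamma_{t_j,i_j},\qquad
E_{\mathbf i}=E_{t_k,i_k}\cdots E_{t_1,i_1}.
$$

Expanding the exponentials in Eq. (1) gives

$$
\mathcal E(\rho)=e^{-\xi}\sum_{k\ge0}\sum_{|\mathbf t|=k}c_{\mathbf t}\sum_{\mathbf i}\gamma_{\mathbf i}\,UE_{\mathbf i}\,\rho\,E_{\mathbf i}^\dagger U^\dagger .
\tag{A2}
$$

The multinomial theorem and $k!\ge k^{k/2}$ give

$$
\sum_{|\mathbf t|=k}c_{\mathbf t}s_{\mathbf t}=\frac{\sigma^k}{k!}\le\frac{\sigma^k}{k^{k/2}} .
\tag{A3}
$$

Identify $|X\rangle\!\rangle$ with $X$, so that the inner product is $\tau(X^\dagger Y)$. Let $\Omega$ be $e^\xi$ times the Choi state of $\mathcal U^{-1}\mathcal E$, viewed as an operator on matrices. Then

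$$
\Omega=\sum_{k\ge0}\Omega_k,\qquad
\Omega_k=\sum_{|\mathbf t|=k}c_{\mathbf t}\Omega_{\mathbf t},\qquad
\Omega_{\mathbf t}(X)=\sum_{\mathbf i}\gamma_{\mathbf i}\,E_{\mathbf i}\,\tau(E_{\mathbf i}^\dagger X).
$$

The first term is the rank-one projector $\Omega_0(X)=\tau(X)I$. The remainder $R=\Omega-\Omega_0$ is positive semidefinite. Single faults are traceless, so $\Omega_1(I)=0$.

Finally, define the Hermitian matrices

$$
\Delta_t=\sum_i\gamma_{t,i}\,E_{t,i}\otimes\overline{E_{t,i}},
$$

where the bar denotes entrywise conjugation.

### 2. Average inputs

**Lemma A.1.** *For $k\ge1$, the Frobenius norm of $\Omega_k$ satisfies $\|\Omega_k\|_F\le\sigma^k$.*

*Proof.* In this proof, Schatten norms refer to the trace $\tau\otimes\tau$. We have

$$
\|\Omega_{\mathbf t}\|_F^2=\sum_{\mathbf i,\mathbf i'}\gamma_{\mathbf i}\gamma_{\mathbf i'}|\tau(E_{\mathbf i}^\dagger E_{\mathbf i'})|^2=\|\Delta_{t_k}\cdots\Delta_{t_1}\|_2^2 .
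$$

Equation (A1) with $m=k$ gives $\|\Delta_t\|_{2k}\le\sqrt k\,s_t$. By Hölder's inequality, $\|\Omega_{\mathbf t}\|_F\le k^{k/2}s_{\mathbf t}$. Now sum over $\mathbf t$ using (A3). ∎

### 3. Worst-case inputs

In this subsection Schatten norms refer to $\operatorname{tr}\otimes\tau$, so that only the second factor is normalized.

**Lemma A.2.** *For a unit vector $\psi$ and $|\mathbf t|=k\ge1$, let $\Psi_{\mathbf t}=\Delta_{t_k}\cdots\Delta_{t_1}(|\psi\rangle\langle\psi|\otimes I)$. Then*

$$
\|\Psi_{\mathbf t}\|_2\le\sqrt2\,(2k\ell)^{(k-1)/2}s_{\mathbf t}.
$$

*Proof.* Let $\Pi_0=|\psi\rangle\langle\psi|$, and let $\Pi_j$ project onto the span of all vectors $E_{t_j,i_j}\cdots E_{t_1,i_1}\psi$. Then $\operatorname{rank}\Pi_j\le(2n)^j\le2^{k\ell}$ for $j\le k$.

Put $B_j=\Delta_{t_j}(\Pi_{j-1}\otimes I)$. Since $B_j=(\Pi_j\otimes I)B_j$, we have $\Psi_{\mathbf t}=B_k\cdots B_1$.

Expand $(\operatorname{tr}\otimes\tau)[(B_j^\dagger B_j)^m]$. In each term, the trace over the first factor has modulus at most $\operatorname{rank}\Pi_{j-1}$. The trace over the second factor is the conjugate of the one in (A1). Hence

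$$
\|B_j\|_{2m}\le(\operatorname{rank}\Pi_{j-1})^{1/(2m)}\sqrt m\;s_{t_j}.
\tag{A4}
$$

For $j\ge2$ take $m=k\ell$, which gives $\|B_j\|_{2k\ell}\le\sqrt{2k\ell}\,s_{t_j}$.

For the first factor define $r$ by $1/r=1/2-(k-1)/(2k\ell)$. Since $\ell\ge2$, we have $2\le r\le4$. The operator $|B_1|$ is supported on $\Pi_0\otimes I$, which has trace one. Therefore $\|B_1\|_r\le\|B_1\|_4\le\sqrt2\,s_{t_1}$, by (A4) with $m=2$.

Hölder's inequality with exponents $2k\ell,\dots,2k\ell,r$ finishes the proof. ∎

**Lemma A.3.** *Suppose that $\sigma^2\le1/(8\ell)$.*

*(a) For every orthonormal family of matrices $X_\alpha$ and every unit vector $\psi$,*

$$
\Big(\sum_\alpha\|R(X_\alpha)\psi\|^2\Big)^{1/2}\le3\sigma .
$$

*In particular, $\|R(X)\|\le3\sigma\|X\|_\tau$ for all $X$.*

*(b) For every unitary $X$, $\ \|R(X)-\Omega_1(X)\|\le3\sigma^2$.*

*Proof.* (a) Complete the family to a basis. Parseval's identity gives

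$$
\sum_\alpha\|\Omega_{\mathbf t}(X_\alpha)\psi\|^2
=\sum_{\mathbf i,\mathbf i'}\gamma_{\mathbf i}\gamma_{\mathbf i'}\langle\psi|E_{\mathbf i'}^\dagger E_{\mathbf i}|\psi\rangle\,\tau(E_{\mathbf i}^\dagger E_{\mathbf i'})
=\|\Psi_{\mathbf t}\|_2^2 .
$$

The hypothesis says that $\sigma\sqrt{2\ell}\le1/2$. By the triangle inequality, Lemma A.2 and (A3), the quantity in (a) is at most

$$
\sum_{k\ge1}\sqrt2\,\sigma\,(\sigma\sqrt{2\ell})^{k-1}\le2\sqrt2\,\sigma .
$$

(b) Let $k\ge2$ and $\mathbf t'=(t_1,\dots,t_{k-1})$. For unit vectors $\phi$ and $\psi$,

$$
\langle\phi|\Omega_{\mathbf t}(X)|\psi\rangle
=(\operatorname{tr}\otimes\tau)\big[(|\psi\rangle\langle\phi|\otimes X^T)\,\Delta_{t_k}\,\Psi_{\mathbf t'}\big].
$$

The matrices $X^T\overline{E_{t_k,i}}$ are orthonormal, so $\|(|\psi\rangle\langle\phi|\otimes X^T)\Delta_{t_k}\|_2=s_{t_k}$. Cauchy–Schwarz and Lemma A.2 give

$$
\|\Omega_{\mathbf t}(X)\|\le\sqrt2\,(2k\ell)^{(k-2)/2}s_{\mathbf t}.
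$$

By (A3), the total over $k\ge2$ is at most $\sum_{k\ge2}\sqrt2\,\sigma^22^{-(k-2)}\le3\sigma^2$. ∎

### 4. Proof of Theorem II.1

Composing with $\mathcal U^{-1}$, we may assume $U=I$. The operator $\Omega$ then has eigenvectors $K_j$ and eigenvalues $\mu_j=e^\xi\lambda_j$.

(i) For $\sigma\le1/4$, Lemma A.1 and $\Omega_1(I)=0$ give

$$
\|R\|_F\le\tfrac43\sigma\le\tfrac13,\qquad\|R(I)\|_\tau\le\tfrac43\sigma^2 .
$$

Since $R\succeq0$, we have $\mu_1\ge1$. Since $\Omega_0$ has rank one, eigenvalue interlacing gives $\sum_{j\ge2}\mu_j^2\le\|R\|_F^2$.

Choose the phase so that $K_1=qI+K_\perp$ with $q\ge0$ and $\tau(K_\perp)=0$. The eigenvalue equation reads

$$
\mu_1K_1=qI+R(K_1). \tag{A5}
$$

Its traceless part gives

$$
\|K_\perp\|_\tau\le\|R(K_1)\|_\tau\le\tfrac43\sigma^2+\tfrac13\|K_\perp\|_\tau .
$$

Hence $\|K_\perp\|_\tau\le2\sigma^2$ and $\|R(K_1)\|_\tau\le2\sigma^2$. The trace distance in (i) equals $\|K_\perp\|_\tau$. Taking the inner product of (A5) with $K_1$ gives $\mu_1\le1+2\sigma^2$.

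(ii) The hypothesis implies $\sigma\le1/4$, so part (i) applies. Lemma A.3 gives

$$
\|R(K_1)\|\le\|R(I)\|+\|R(K_\perp)\|\le3\sigma^2+6\sigma^3\le\tfrac92\sigma^2 .
$$

Also $1\ge q/\mu_1\ge(1-4\sigma^4)(1-2\sigma^2)\ge1-\frac94\sigma^2$. Equation (A5) now gives $\|K_1-I\|\le7\sigma^2$. Consequently

$$
\|\mathcal E^{(\infty)}-\mathrm{id}\|_\diamond\le7\sigma^2(2+7\sigma^2)\le18\sigma^2 .
$$

For finite $M\ge2$, write $\mathcal E^{(M)}=w\,\mathcal E^{(\infty)}+\mathcal S$, where $\mathcal S$ collects the terms $j\ge2$. We have $\mu_1\ge1$ and $\mu_j\le1$ for $j\ge2$. Thus $1-w\le\sum_{j\ge2}\mu_j^2\le2\sigma^2$.

The map $\mathcal S$ is completely positive, so

$$
\|\mathcal S\|_\diamond\le\max_\psi\sum_{j\ge2}\|\mu_jK_j\psi\|^2
=\max_\psi\sum_{j\ge2}\|\tau(K_j)\psi+R(K_j)\psi\|^2
\le(2\sigma^2+3\sigma)^2\le13\sigma^2 .
$$

Here we used $\sum_{j\ge2}|\tau(K_j)|^2=1-q^2\le4\sigma^4$ and Lemma A.3(a). The three errors sum to at most $33\sigma^2$. ∎

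## Appendix B: Proofs of the Lower Bounds

We prove Theorem II.2. The class $\mathcal C(n,\xi)$ grows with $\xi$, so the bounds involving $\xi^2/n$ need only be shown for $\xi\le\sqrt n$.

### 1. Two circuits with the same noisy channel

On two qubits, let $\mathcal G_\theta$ be conjugation by $e^{-i\theta Z\otimes Z/2}$. Let $\mathcal N$ apply each of $X,Y,Z$ to each qubit at rate $\xi/(6n)$. It multiplies a Pauli string of weight $w$ by $f^w$, where $f=e^{-2\xi/(3n)}$.

Pauli strings that commute with $Z\otimes Z$ are fixed by $\mathcal G_\theta$. The other eight span four planes, with bases $\big(P,\ iP(Z\otimes Z)\big)$ for $P\in\{XI,YI,IX,IY\}$. In each plane the basis elements have weights one and two. So $\mathcal N$ acts there as $\operatorname{diag}(f,f^2)$, and $\mathcal G_\theta$ acts as the rotation $O_\theta$. Hence $\mathcal N\mathcal G_\theta\mathcal N$ acts as

$$
A=f^2\begin{pmatrix}\cos\theta&-f\sin\theta\\ f\sin\theta&f^2\cos\theta\end{pmatrix}.
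$$

Take $\theta=\pi/4$ and $\varphi=\arctan\frac{2f}{1+f^2}$. Then $O_{-\varphi}A$ is symmetric, which means that $A=O_\varphi A^TO_\varphi$. Transposing $A$ reverses the sign of $\theta$. We obtain the exact identity of channels

$$
\mathcal N\,\mathcal G_\theta\,\mathcal N=\mathcal G_\varphi\,\mathcal N\,\mathcal G_{-\theta}\,\mathcal N\,\mathcal G_\varphi .
$$

The ideal angles on the two sides are $\theta$ and $2\varphi-\theta$. They differ by $2\alpha$, where $\alpha=\theta-\varphi$ satisfies

$$
\tan\alpha=\Big(\frac{1-f}{1+f}\Big)^2=\tanh^2\frac{\xi}{3n}.
$$

Run the two circuits on $h=\lfloor n/2\rfloor$ disjoint pairs. A leftover qubit idles under the same noise. Both circuits have $\xi$ expected faults and the same noisy channel.

The ratio of their ideal unitaries has eigenvalues $e^{i\alpha(h-2j)}$ for $0\le j\le h$. If $h\alpha\le\pi/2$, an equal superposition of two extreme eigenvectors shows that the diamond distance is at least $2\sin(h\alpha)$. For $\xi\le\sqrt n$ this is $\Omega(\xi^2/n)$.

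For $\xi=6\sqrt n$ we have $h\alpha\to2>\pi/2$ as $n\to\infty$. The origin then lies in the convex hull of the eigenvalues, so some input has orthogonal ideal outputs. ∎

The noiseless last gate layer is not essential. Appending the same noise to both circuits preserves the identity and changes only the constants.

### 2. Two circuits with the same noisy output state

Prepare $\cos\frac\pi8|0^n\rangle+\sin\frac\pi8|1^n\rangle$. Apply one depolarizing layer with $\xi$ expected faults, so that now $f=e^{-4\xi/(3n)}$.

The noisy state is block diagonal with respect to $\operatorname{span}\{|0^n\rangle,|1^n\rangle\}$ and its complement. In the two-dimensional block, the ideal Bloch vector points along $(1,0,1)$. The noisy one points along $(\kappa,0,1)$, where

$$
\kappa=\frac{f^n}{\big(\frac{1+f}2\big)^n-\big(\frac{1-f}2\big)^n}
\le\Big(\frac{2f}{1+f}\Big)^{n-1}\le f^{(n-1)/2}\le e^{-\xi/3}.
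$$

The angle $\beta\le\pi/4$ between them satisfies $\tan\beta=\frac{1-\kappa}{1+\kappa}\ge\tanh(\xi/6)$.

The second circuit appends a rotation of this block by $\pi$ about the noisy axis. The noisy state is unchanged. The ideal state moves by trace distance $\sin\beta\ge\tanh(\xi/6)/\sqrt2$. ∎

### 3. A circuit whose purification can be computed exactly

Let $Q=X^{\otimes n}$ and $U=e^{-i\pi Q/8}$. Apply dephasing at rate $\xi/(2n)$ to every qubit, both before and after $U$. In each layer a qubit suffers $Z$ with probability $p=(1-e^{-\xi/n})/2$.

Fault sets $S$ and $S'$ produce the operator

$$
Z_{S'}UZ_S=Z_J\,U^{(-1)^{|S|}},\qquad J=S\,\triangle\,S' .
$$

The Choi state therefore splits into orthogonal blocks $\operatorname{span}\{Z_J,Z_JQ\}$. Block $J$ has weight

$$
w_J=\big(p^2+(1-p)^2\big)^{n-|J|}\big(2p(1-p)\big)^{|J|}.
$$

Let $\kappa_J$ be the conditional mean of $(-1)^{|S|}$ given $J$. It vanishes for $J\ne\emptyset$, and

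$$
\kappa_\emptyset=\Big(\frac{1-2p}{p^2+(1-p)^2}\Big)^n=\cosh(\xi/n)^{-n}.
$$

The Bloch vectors of $Z_JU^{\pm1}$ lie at angles $\pm\pi/4$ from that of $Z_J$. The top eigenvalue of block $J$ is thus $\frac{w_J}2\big(1+\sqrt{(1+\kappa_J^2)/2}\big)$, which is largest at $J=\emptyset$.

It follows that $K_1=e^{-i\varphi Q/2}$ with $\tan\varphi=\kappa_\emptyset$. Its Choi trace distance from $U$ is $\sin\frac{\pi/4-\varphi}{2}=\Theta(1-\kappa_\emptyset)$. For $\xi\le\sqrt n$ this is $\Theta(\xi^2/n)$. ∎

## Appendix C: Details on the Algorithms

### 1. Proof of Theorem III.1

For $x\ne0$, averaging over the four phases gives

$$
\mathbb E_a\,2a\,|\phi_{x,a}\rangle\langle\phi_{x,a}|=|0\rangle\langle x|,
\qquad
\mathbb E_b\,2\bar b\,|\phi_{x,b}\rangle\langle\phi_{x,b}|=|x\rangle\langle0| .
$$

By (A2) with ideal unitary $W$, the mean record is

$$
z=\frac1d\sum_x\langle0|\,\mathcal E(|0\rangle\langle x|)\,|x\rangle
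=e^{-\xi}\,\langle0|\,W\,\Omega(W^\dagger)\,|0\rangle .
$$

We have $W=(I+iZ_nV^\dagger Z_1V)/\sqrt2$. Hence $\tau(W^\dagger)=1/\sqrt2$, and $\Omega_0$ contributes $e^{-\xi}(1+io)/2$.

Next we show that $\Omega_1(W^\dagger)=0$. The operator $WE_{t,i}$ is the ideal circuit with one fault $P$ inserted. By cyclicity of the trace,

$$
\tau(WE_{t,i})=\tau\big((I+iZ_1Z_n)P'\big)/\sqrt2,
$$

where $P'$ is $P$ conjugated by a unitary on the data. The operator $P'$ is traceless, and it acts either on the data alone or on the spare qubit alone. In both cases the trace vanishes.

Lemma A.3(b) now gives

$$
|2e^\xi z-(1+io)|\le6\sigma^2 .
$$

The records have modulus at most $4$. Hoeffding's inequality, applied to the real and imaginary parts, shows that the stated number of shots gives $|\hat z-z|\le\epsilon e^{-\xi}/16$ with probability at least $1-\delta$.

On that event $2e^\xi\hat z=1+io+\zeta$, with $|\zeta|\le6\sigma^2+\epsilon/8\le1/2$. Therefore

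$$
|\hat o-o|\le\frac{|\operatorname{Im}\zeta-o\operatorname{Re}\zeta|}{1+\operatorname{Re}\zeta}\le2\sqrt2\,|\zeta|\le17\sigma^2+\epsilon .\qquad∎
$$

### 2. Proof of Corollary IV.1

The concentration step follows Ref. [17]. Each factor $F_j=(b_j+1)|v_j\rangle\langle v_j|-I$ has trace one and norm $b_j$, and satisfies $F_j^2=(b_j-1)F_j+b_jI$.

The tensor product of any subset of the factors has a marginal of $\rho_{\mathcal E}$ as its mean, and that marginal has norm at most one. Expanding the square of a snapshot $\hat\rho$ thus gives $\|\mathbb E\hat\rho^2\|\le\nu$. Also $\|\hat\rho-\rho_{\mathcal E}\|\le2\nu$.

By the matrix Bernstein inequality [18], the mean $\bar\rho$ of $N$ snapshots satisfies

$$
\Pr\big[\|\bar\rho-\rho_{\mathcal E}\|>u\big]\le2\cdot4^n\exp\Big(-\frac{Nu^2}{2\nu+4\nu u/3}\Big).
$$

Take $u=\epsilon e^{-\xi}/3$. Outside this event, the top eigenvector $v$ of $\bar\rho$ satisfies $\|(\rho_{\mathcal E}-\lambda_1)v\|\le2u$. Theorem II.1(i) gives $\lambda_1-\lambda_2\ge\frac23e^{-\xi}$. So $v$ is within trace distance $3ue^\xi=\epsilon$ of $|K_1\rangle\!\rangle$, and the triangle inequality finishes the proof. ∎

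### 3. Proof of Corollary IV.2

The off-diagonal block of the control qubit gives

$$
\langle X\otimes O\rangle
=\sum_{j,k}\lambda_j\lambda_k\operatorname{tr}(OK_k\rho K_j^\dagger)\,\tau(K_jK_k^\dagger)
=\operatorname{tr}(\rho_{\mathcal E}^2)\,\operatorname{tr}\big(O\,\mathcal E^{(2)}(\rho)\big).
$$

By Theorem II.1, the first factor is at least $e^{-2\xi}$, and the second is within $33\sigma^2$ of its ideal value. The same holds for $O=I$, whose ideal value is one.

If $33\sigma^2>1/2$, clipping makes the claim trivial. Otherwise it suffices to estimate both expectations to a small constant times $\epsilon e^{-2\xi}$. Hoeffding's inequality gives the stated number of runs. ∎

### 4. Proof of Proposition IV.3

Subtract from each $\mathcal L_{t,i}$ its normalized trace times the identity. This rescales $\mathcal E$ by a positive number and leaves traceless generators of norm at most $2p_t$.

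Consider the Hermitian part of their sum over $i$. Its terms act on different tensor factors. Under the normalized trace, it is distributed as a sum of $n$ independent centered variables bounded by $2p_t$. The same holds for the anti-Hermitian part divided by $i$. By Hoeffding's inequality, the sum has normalized Schatten $2k$-norm at most $C\sqrt{kn}\,p_t$ for a universal constant $C$. Conjugation by the ideal gates preserves this norm.

The Frobenius norm of a normalized Choi matrix equals the normalized Schatten $2$-norm of the corresponding superoperator. The proof of Lemma A.1 therefore applies with $s_t=C\sqrt n\,p_t$. When $\sum_ts_t\le1/4$, it gives $\|\Omega-\Omega_0\|_F\le\frac43\sum_ts_t$.

The projector $\Omega_0$ has spectral gap one, so the eigenvector estimate used for Corollary IV.1 proves the claim. When $\sum_ts_t>1/4$, the claim is trivial. ∎
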